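\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{^{\rm T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bl}{\bar\lambda}

\begin{document}
\title{Stable expectation consistent solutions give the free energy for all data: rotationally invariant observations with bounded priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We establish an exact form of expectation consistent (EC) approximation for linear observations. The setting is a rotationally invariant matrix without spectral outliers, a Gaussian likelihood of any fixed variance, and a product prior on $[-B,B]^N$. With high probability, the following holds simultaneously for all observation vectors and all such priors. The negative log evidence equals, up to $o(N)$, the least EC free energy among approximate solutions of the EC equations that approximately satisfy an explicit one-dimensional stability condition. The data need not follow the model, and replica symmetry is not assumed. Consequently, to leading order, the true Gibbs free energy is the convex envelope of the stable part of the EC free energy, and the posterior mean is a convex combination of stable solutions. Two examples show that the de Almeida--Thouless condition cannot replace the stability condition, and that this uniform result fails for the randomly subsampled discrete cosine transform.
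\end{abstract}

\section{Introduction}
Consider a signal $x\in\mathbb{R}^N$ that is to be recovered from
\begin{equation}
y=Ax+n\in\mathbb{R}^M,
\end{equation}
where the matrix $A$ is known and $n$ is noise. Compressed sensing, multiuser detection and multi-antenna communication all lead to this problem. Bayesian recovery needs the posterior mean, and comparing models needs the evidence. Both are $N$-dimensional integrals.

Kabashima and Vehkaper\"a \cite{KV} characterized the posterior mean as the minimizer of a Gibbs free energy. For rotationally invariant $A$, they approximated this function by an expectation consistent (EC) free energy, which has an Onsager term determined by the spectrum of $A$. They supported the approximation by comparing its average with the replica symmetric prediction, and by experiments with a correctly specified model.

In an application there is one matrix and one data vector, and the prior is rarely correct. The posterior may then split into many states. The EC equations may have many solutions, some with a free energy that is wrong by order $N$. Which solutions can be trusted, and is there always such a solution that accounts for the whole evidence?

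This paper answers both questions for bounded product priors and a Gaussian likelihood. We give a scalar test of stability. A solution that passes it gives a lower bound on the log evidence, as in ordinary variational inference, and the best such bound is tight. These statements have error $o(N)$ and hold at every fixed noise level. They hold for all data and priors at once, even if these are chosen after seeing $A$.

\section{Related work}
The EC free energy goes back to Parisi and Potters \cite{PP} and Opper and Winther \cite{OW}. Maillard et al.\ \cite{Maillard} conjectured it as the resummation of Plefka's expansion. Its stationary points are the fixed points of orthogonal and vector approximate message passing \cite{VAMP}.

For rotationally invariant matrices, the Thouless--Anderson--Palmer (TAP) equations were proved at high temperature for Ising spins \cite{FLS} and for correctly specified linear models \cite{LFSW}. An explicit high temperature region for the replica symmetric free energy is given in \cite{FMWW}. The preprint \cite{OAI} determines the limiting Ising pressure at every temperature for deterministic external fields. All-temperature TAP formulas are known for spherical spins with a general spectrum \cite{BBF}, and for Gaussian designs with a spherical prior \cite{YL}. For correctly specified product priors and Gaussian designs, \cite{CFLM} identifies a local minimizer of the TAP free energy that gives the posterior marginals.

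The closest result is that of Chen, Panchenko and Subag \cite[Corollary 3]{CPS}. For Ising spins with Gaussian mixed $p$-spin couplings, they express the free energy as a maximum of the classical TAP functional under an explicit constraint. Their proof uses Gaussian disorder and the Parisi formula. Our theorem is a counterpart for rotationally invariant matrices and bounded priors that is uniform in the data. Its proof uses no Parisi formula. The main step obtains the entropy of a pure state from the logarithmic Sobolev inequality on the orthogonal group.

Several tools are borrowed. Uniform concentration for states of small covariance follows an idea of Subag \cite{Subag,CPS}, and the first moment bound is in the spirit of \cite{Belius}. We use the pinning lemma \cite{Pin} and the exponential mechanism \cite{MT}. Locating the annealed regime through a planted model follows \cite{CKPZ}, and the argument along characteristics is inspired by \cite{Mourrat}.

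\section{Problem setup}
\subsection{Model specification}
Fix $B>0$ and the assumed noise variance $\sigma^2>0$. Suppose that
\[
S:=A\T A/\sigma^2=O\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,O\T ,
\]
where $O$ is Haar distributed and the $\lambda_i$ are deterministic. We assume that their empirical distribution tends to a compactly supported law $\rho$, and that their largest distance from $\mathrm{supp}\,\rho$ tends to zero. The row-orthogonal ensemble satisfies this. So does the i.i.d.\ Gaussian ensemble, after conditioning on its eigenvalues.

A \emph{prior} is any product law $P=\prod_iP_i$ on $[-B,B]^N$. For arbitrary $y\in\mathbb{R}^M$, let
\[
Z=\int P(dx)\,\e^{-\|y-Ax\|^2/2\sigma^2},
\]
and let $P(dx|y)$ be the corresponding posterior. The Gibbs free energy of \cite{KV} is
\[
\Phi(m)=\sup_{u\in\mathbb{R}^N}\Big\{u\cdot m-\ln\int P(dx|y)\,\e^{u\cdot x}\Big\}.
\]

\subsection{Bayesian recovery and stable EC solutions}
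Let $\bl$ be the mean of $\rho$ and $\lambda_-=\min\mathrm{supp}\,\rho$. Set $W(0)=0$ and, for $\chi>0$,
\begin{equation}
W(\chi)=\frac12\sup_{\Lambda>-\lambda_-}\Big\{\int\ln(\lambda+\Lambda)\rho(d\lambda)-\Lambda\chi\Big\}+\frac{1+\ln\chi}2 .
\end{equation}
This is the rank-one spherical integral \cite{GM}, written $-G(-\chi/\sigma^2)$ in \cite{KV}. It is concave and $C^1$ on $[0,\infty)$. With $\Lambda(\chi)\ge-\lambda_-$ the optimizer, put
\[
R(\chi)=2W'(\chi)=\chi^{-1}-\Lambda(\chi),\qquad K(\chi)=W(\chi)-\chi W'(\chi).
\]
Then $0\le R\le R(0)=\bl$ and $K\ge0$. Moving the spectrum by at most $\delta$ changes $W(\chi)$ by at most $\delta\chi/2$. By concavity, $R$ also changes little, uniformly on bounded intervals.

For a product law $\pi=\prod_i\pi_i$, let $m$ be its mean and $\chi=N^{-1}\sum_i\mathrm{Var}(\pi_i)$. Its \emph{EC free energy} is
\begin{equation}
\cF(\pi)=\KL(\pi\|P)+\frac{\|y-Am\|^2}{2\sigma^2}+NW(\chi).
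\end{equation}
On the family $\pi^{h,E}_i(dx)\propto P_i(dx)\,\e^{h_ix-Ex^2/2}$, this is the functional of \cite{KV}. We call $(h,E)$ an \emph{$\varepsilon$-solution} of the EC equations if the $m$ and $\chi$ of $\pi^{h,E}$ satisfy
\begin{equation}
N^{-1/2}\big\|h-\sigma^{-2}A\T(y-Am)-Em\big\|+|E-R(\chi)|\le\varepsilon. \label{ec}
\end{equation}

Let $I_\pi(\gamma)=N^{-1}\sum_iI(x_i;\sqrt\gamma\,x_i+z)$, where $x_i\sim\pi_i$ and $z$ is standard Gaussian. Define
\begin{equation}
\Psi(e)=K(\chi)-K(e)-I_\pi\big(R(e)-R(\chi)\big),\qquad \Delta(\pi)=\max_{0\le e\le\chi}\Psi(e)\ge0. \label{stab}
\end{equation}
We call $\pi$ \emph{$\varepsilon$-stable} if $\Delta(\pi)\le\varepsilon$. Where $R$ is smooth, expanding $\Psi\le0$ at $e=\chi$ gives the de Almeida--Thouless (AT) condition
\[
|R'(\chi)|\,N^{-1}\sum_i\mathrm{Var}(\pi_i)^2\le1 .
\]
For a discrete prior, $\Psi(0)\le0$ forces the entropy of $\pi$ to be at least $NK(\chi)$. Condition (\ref{stab}) connects these two requirements.

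\begin{theorem}\label{main}
There is a function $\omega$, depending only on $\rho$ and $B$, with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$, and with the following property. For each $\varepsilon\in(0,1]$ there is $c>0$ such that, for large $N$, with probability at least $1-\e^{-cN}$, for all $y$ and all priors $P$:
\begin{enumerate}
\item[(a)] every $\varepsilon$-stable product law $\pi$ on $[-B,B]^N$ satisfies $\cF(\pi)\ge-\ln Z-\omega(\varepsilon)N$;
\item[(b)] some $\varepsilon$-stable $\varepsilon$-solution satisfies $\cF(\pi^{h,E})\le-\ln Z+\varepsilon N$.
\end{enumerate}
\end{theorem}

The proof occupies Section IV. It follows that the unconstrained minimum of $\cF$ never exceeds $-\ln Z+o(N)$. The two agree up to $o(N)$ if and only if some $o(1)$-stable law is within $o(N)$ of that minimum.

Let $\Phi^\varepsilon_{\rm EC}(m)$ be the infimum of $\cF(\pi^{h,E})$ over the $\varepsilon$-stable laws $\pi^{h,E}$ with mean $m$ and $|E-R(\chi)|\le\varepsilon$. Write $\mathrm{conv}$ for the closed convex envelope.

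\begin{theorem}\label{gibbs}
On the event of Theorem \ref{main}, for all $y$, $P$ and $m$,
\[
\mathrm{conv}\,\Phi^\varepsilon_{\rm EC}(m)-\varepsilon N\le\Phi(m)-\ln Z\le\mathrm{conv}\,\Phi^\varepsilon_{\rm EC}(m)+\omega(\varepsilon)N .
\]
Given $\delta>0$, take $\varepsilon$ small enough. Then the posterior mean is within $\delta\sqrt N$ of the convex hull of the means of those $\delta$-stable $\delta$-solutions for which $|\cF+\ln Z|\le\delta N$.
\end{theorem}
\begin{proof}
Let $Z(u)=Z\int P(dx|y)\e^{u\cdot x}$. Applying Theorem \ref{main} to the prior proportional to $P(dx)\e^{u\cdot x}$ gives, for all $u$,
\[
-\varepsilon N\le\sup_m\{u\cdot m-\Phi^\varepsilon_{\rm EC}(m)\}-\ln Z(u)\le\omega(\varepsilon)N .
\]
A Legendre transform yields the first claim.

Let $\bar m$ be the posterior mean and let $\|u\|=s\sqrt N$. Part (b) for the tilted prior gives an $\varepsilon$-stable $(\varepsilon+s)$-solution for $P$. By Jensen's inequality it satisfies
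\[
\cF-u\cdot m\le-\ln Z(u)+\varepsilon N\le-\ln Z-u\cdot\bar m+\varepsilon N .
\]
Hence $\cF+\ln Z\le(\varepsilon+2sB)N$. Part (a) then gives $u\cdot(\bar m-m)\le(\varepsilon+\omega(\varepsilon))N$. Choose $s$ small and then $\varepsilon$ small. The second claim follows from the separating hyperplane theorem.
\end{proof}

\section{Exactness of expectation consistent recovery}
Put $b=A\T y/\sigma^2$. Replacing $P_i$ by the law proportional to $P_i(dx)\e^{b_ix}$, $h$ by $h-b$, and $y$ by $0$ preserves (\ref{ec}) and $\cF+\ln Z$. We therefore take $y=0$. We also take $O\in SO(N)$, which does not change the law of $S$.

Constants $C,c>0$ do not depend on $N$, and $o(\cdot)$ for a random quantity is meant in probability. We use two standard facts about $SO(N)$ with the Frobenius metric \cite{Meckes}. A probability density $q$ with respect to Haar measure obeys
\begin{equation}
\int q\ln q\le\frac CN\int q\,\|\nabla\ln q\|^2 . \label{lsi}
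\end{equation}
An $L$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2\e^{-cNt^2/L^2}$.

We also use that $I_\pi'=\frac12\mmse_\pi$, where $\mmse_\pi$ is the site average of the scalar minimum mean square errors. Finally, scalar mutual information is continuous in the input law for the quadratic Wasserstein distance $\mathsf W_2$ \cite{GSV}.

\subsection{Free energy of a pure state}
For a law $\nu$ on $[-B,B]^N$, let $\nu^\circ$ be the product of its marginals and $C_\nu$ its covariance matrix. Call $\nu$ \emph{pure} if $\sum_{i\ne j}I_\nu(x_i;x_j)\le N^{7/4}$. By Pinsker's inequality, a pure law has $\|C_\nu\|_F\le CN^{7/8}$, and site averages of bounded functions have variance $o(1)$ under it.

With $\chi=N^{-1}\tr\,C_\nu$, define
\[
X(\nu,S)=W(\chi)-N^{-1}\big[\tfrac12\tr(SC_\nu)+\KL(\nu\|\nu^\circ)\big].
\]
The Gibbs variational principle reads
\begin{equation}
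-\ln Z\le\KL(\nu\|P)+\tfrac12\E_\nu\,x\T Sx=\cF(\nu^\circ)-NX(\nu,S). \label{var}
\end{equation}
Thus $X$ measures the error of the Onsager term. Put
\[
\Theta(\pi,S)=\sup\{X(\nu,S):\nu\text{ pure},\ \nu^\circ=\pi\},\qquad\bar\Theta(\pi)=\E_{\rm Haar}\Theta(\pi,S).
\]
These are bounded and invariant under translations of $\pi$. Let $\dist(\pi,\pi')^2$ be the site average of $\mathsf W_2^2$ between the centered versions of $\pi_i$ and $\pi_i'$.

\begin{lemma}\label{conc}
$\Theta$ changes by at most $C\,\dist(\pi,\pi')$ when $\pi$ is replaced by $\pi'$. It changes by at most $C\delta$ when the eigenvalues and $\rho$ are moved by at most $\delta$. Here $C$ depends only on bounds for $\|S\|$ and $\chi$. For each fixed $B$ and $t>0$, and for large $N$,
\[
\Pr\Big(\sup_\pi|\Theta(\pi,S)-\bar\Theta(\pi)|>t\Big)\le\e^{-cN^{5/4}} .
\]
\end{lemma}
\begin{proof}
Pass each coordinate of $\nu$ independently through the optimal coupling of $\pi_i$ and $\pi_i'$. By data processing, this preserves purity and does not increase $\KL(\nu\|\nu^\circ)$. It changes $\chi$ and $N^{-1}\tr(SC_\nu)$ by at most $C\,\dist(\pi,\pi')$. The dependence on the eigenvalues is immediate.

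The bound on $\|C_\nu\|_F$ makes $\Theta$ a $CN^{-1/8}$-Lipschitz function of $O$. Apply concentration and a union bound over a net of $\e^{CN}$ product laws.
\end{proof}

By the entropy inequality, this exceptional event still has probability $o(1)$ under any law of $O$ with relative entropy $O(N)$ to Haar measure. We use this repeatedly.

A \emph{block spectrum} means $S=\sum_{a=1}^ps_a\Pi_a$, with fixed $0\le s_1\le\dots\le s_p$ and complementary Haar-rotated projections of ranks $N_a$, where $N_a/N\to\rho_a>0$. Under our assumptions, $S$ is within any given $\delta$ of such a matrix in operator norm for large $N$. To see this, cut the line into short intervals whose endpoints are not atoms of $\rho$. Choose a point of the support in each interval of positive mass. Move each eigenvalue to the chosen point of its interval, or to the nearest chosen point if there is none.

For a block spectrum and fixed $x$, the ratios $\|\Pi_ax\|^2/\|x\|^2$ have the Dirichlet law with parameters $N_a/2$. Laplace's method gives
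\begin{equation}
\E\,\e^{-x\T Sx/2}=\e^{-NW(\chi)+o(N)},\qquad\chi=\|x\|^2/N, \label{lap}
\end{equation}
uniformly for bounded $\chi$. Under the corresponding tilted law, $\|\Pi_ax\|^2/N$ concentrates exponentially at $r_a(\chi)=\rho_a/(s_a+\Lambda(\chi))$. Direct calculation gives
\begin{equation}
\sum_as_ar_a=\chi R,\qquad\sum_as_a^2r_a-\chi R^2=\bl-R,\qquad K=-\frac12\sum_a\rho_a\ln\frac{r_a}{\rho_a\chi}. \label{ids}
\end{equation}

For centered $\pi$, let $\Xi(\pi,S)=\int\pi(dx)\,\e^{-x\T Sx/2+NW(\|x\|^2/N)}$. The variational principle, purity and (\ref{lap}) give, uniformly in $\pi$,
\begin{equation}
\Theta(\pi,S)\le N^{-1}\ln\Xi(\pi,S)+o(1),\qquad\E\,\Xi=\e^{o(N)},\qquad\bar\Theta(\pi)\le o(1). \label{ann}
\end{equation}

\subsection{Pure states are expectation consistent}
Fix a block spectrum, a finite set $\cX\subset\mathbb{R}$ with at least two points, and a $C^1$ function $U$. Let $\theta=(\theta_i(x))\in\mathbb{R}^{N\times\cX}$ be random and possibly correlated with $O$. We assume:
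\begin{enumerate}
\item[(H1)] $\E\|\theta\|^2\le CN$.
\item[(H2)] Given $\theta$, the density of $O$ with respect to Haar measure depends only on $(\Pi_a)$, and its logarithm is $CN$-Lipschitz.
\item[(H3)] The joint law of $\theta$ and $(\Pi_a)$ is invariant under permutations of the sites.
\end{enumerate}
By (\ref{lsi}), the conditional law in (H2) has relative entropy $O(N)$. On $\cX^N$, define
\[
\mu(x)=Z_\theta^{-1}\exp\Big\{\sum_i\theta_i(x_i)-\tfrac12x\T Sx+NU(\|x\|^2/N)\Big\}.
\]
Choose a uniform integer $0\le\ell<\sqrt N$, then $\ell$ independent uniform sites. Reveal the values of one sample from $\mu$ at these sites. Call this information $T$, and set $\nu=\mu(\cdot|T)$ and $Z_T=Z_\theta\,\mu(T)$.

The chain rule for entropy gives $\E\sum_{i,j}I_\nu(x_i;x_j)\le N^{3/2}\ln|\cX|$, which is the pinning lemma. So $\nu$ is pure with probability tending to one. Also $\ln Z_T=\ln Z_\theta+o(N)$.

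Write $\langle\cdot\rangle$ for averages under $\nu$. Let $m,\chi$ be those of $\nu^\circ$, and put
\[
Q=\langle\|x\|^2\rangle/N,\qquad R=R(\chi),\qquad\tau^2=\bl-R,\qquad g=Rm-Sm,\qquad f(x)=\bl x-Sx .
\]

\begin{theorem}\label{state}
Under (H1)--(H3), the following hold.
\begin{enumerate}
\item[(a)] For a uniformly chosen site $i$, the law of $(x_i,f_i(x))$ under $\nu$ is within $o(1)$, in the bounded Lipschitz metric, of the following law. The weights of $x_i$ are proportional to
\begin{equation}
\exp\{\theta_i(x_i)+g_ix_i-(R-2U'(Q))x_i^2/2\}, \label{tilt}
\end{equation}
and $f_i=g_i+\tau^2x_i+\tau z$ with an independent standard Gaussian $z$.
\item[(b)] $N^{-1}\KL(\nu\|\nu^\circ)=K(\chi)+o(1)$ and $X(\nu,S)=o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\|\theta\|^2\le LN$, then for every $x$ at least half of the sites have conditional log-weights bounded in terms of $L$. Hence $\chi^{-1}$ is tight.

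Let $\bx=(x^1,\dots,x^k)$ be independent samples from $\nu$, where $k$ is fixed as $N\to\infty$. Given $(\theta,T,\bx)$, the density of $O$ is
\[
q\propto q_0\,Z_T^{1-k}\exp\Big(-\frac12\sum_jx^j\cdot Sx^j\Big).
\]
Here $q_0$ is the density in (H2) divided by $Z_\theta$, so $\ln q_0$ is $CN$-Lipschitz. For skew-symmetric $\Omega$, let $\partial_\Omega$ denote differentiation along $\e^{t\Omega}O$. Then
\begin{equation}
\partial_\Omega\ln q=\partial_\Omega\ln q_0+(1-k)\langle Sx\cdot\Omega x\rangle+\sum_jSx^j\cdot\Omega x^j . \label{score}
\end{equation}
Sums over $\Omega$ run over an orthonormal basis of the skew-symmetric matrices. They satisfy
\begin{equation}
2\sum_\Omega(\Omega u)(\Omega v)\T=(u\cdot v)\,\mathrm{Id}-vu\T . \label{sum}
\end{equation}

\emph{Step 1: integration by parts.} Put
\[
w=x^1-x^2,\qquad r_a^j=\|\Pi_a(x^j-m)\|^2/N,\qquad\eta^j=\sum_as_ar_a^j .
\]
Purity gives $\sum_ar_a^j=\chi+o(1)$ and
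\[
w\cdot\Pi_ax^1=Nr_a^1+o(N),\qquad w\cdot\Pi_ax^2=-Nr_a^2+o(N),\qquad w\cdot\Pi_ax=o(N)
\]
for any further sample $x$. We claim that every vector $\psi(O,x^1,\dots,x^4)$ that is smooth in $O$, with $\|\psi\|\le C\sqrt N$, obeys
\begin{equation}
\E\Big[2\sum_\Omega\partial_\Omega\psi\cdot\Omega w+N\psi\cdot(\chi Sw-\eta^1x^1+\eta^2x^2)\Big]=o(N^2). \label{ibp}
\end{equation}

Take $k=4n$, and form $\psi_l,w_l$ from the $l$th group of four samples. Average over $l$ the identity
\[
\E\sum_\Omega\big[\partial_\Omega\psi_l\cdot\Omega w_l+(\psi_l\cdot\Omega w_l)\,\partial_\Omega\ln q\big]=0 .
\]
By (\ref{sum}), a term $Sx\cdot\Omega x$ in (\ref{score}) contributes
\[
\tfrac12\big[(\psi_l\cdot Sx)(w_l\cdot x)-(\psi_l\cdot x)(w_l\cdot Sx)\big].
\]
This is $o(N^2)$ unless $x$ is one of the two samples in $w_l$. Those two give the terms in (\ref{ibp}).

Since $w_l\cdot w_{l'}=o(N)$ for $l\ne l'$, the contribution of $q_0$ is at most
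\[
CN\,\E\Big\|n^{-1}\sum_l\psi_lw_l\T\Big\|_F\le CN^2\big(n^{-1/2}+o(1)\big).
\]
The left side of (\ref{ibp}) does not depend on $n$, so the claim follows by taking $n$ large.

\emph{Step 2: the spectral profile.} Define the polynomial
\[
\xi_a(r)=r_a\Big(1+s_a\sum_{a'}r_{a'}-\sum_{a'}s_{a'}r_{a'}\Big)-\rho_a\sum_{a'}r_{a'} .
\]
Let $\hat r_a^1=w\cdot\Pi_ax^1/N$ and $\hat r_a^2=-w\cdot\Pi_ax^2/N$. Take $\psi=\varphi\,\Pi_aw$ with $\varphi=\xi_a(\hat r^1)+\xi_a(\hat r^2)$.

The gradient of $\varphi$ is $O(1)$, so it contributes $O(N)$ to (\ref{ibp}). By (\ref{sum}),
\[
2\sum_\Omega\partial_\Omega(\Pi_aw)\cdot\Omega w=N\|\Pi_aw\|^2-N_a\|w\|^2 .
\]
Thus (\ref{ibp}) becomes $\E[\xi_a(r^1)+\xi_a(r^2)]^2\to0$. The two summands are conditionally i.i.d., so $\xi_a(r^1)=o(1)$.

The only nonnegative common zero of the $\xi_a$ with $\sum_ar_a=\chi>0$ is $r(\chi)$. Indeed, the equations force $r_a=\rho_a/(s_a+\Lambda)$ with a common $\Lambda$. By compactness and (\ref{ids}),
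\begin{equation}
r_a^j=r_a(\chi)+o(1),\qquad\eta^j=\chi R+o(1),\qquad N^{-1}\tr(SC_\nu)=\chi R+o(1). \label{prof}
\end{equation}

\emph{Step 3: the local fields.} The quantity $[N^{-1}\sum_i(S_{ii}-\bl)^2]^{1/2}$ has Haar mean $o(1)$ and is $CN^{-1/2}$-Lipschitz. It is therefore $o(1)$ under the present law too.

Let $\phi(x,f)$ be smooth and compactly supported in $f$, and write $\phi'=\partial_f\phi$. With $\hat R=R(\|x-x'\|^2/2N)$, set
\[
J_i(x,x')=(\bl-\hat R)\,\phi'(x_i,f_i(x))+\phi(x_i,f_i(x))\,\big[(S-\hat R)(x-x')\big]_i .
\]
Take $\psi_i=\phi(x_i^1,f_i(x^1))\,J_i(x^3,x^4)$. Equation (\ref{sum}) gives
\[
2\sum_\Omega(\Omega w)_i\,\partial_\Omega f_i(x)=S_{ii}\,w\cdot x-w\cdot Sx+O(\sqrt N).
\]
In mean square over $i$, this is $N\chi\tau^2+o(N)$ for $x=x^1$, and $o(N)$ for $x=x^3,x^4$. So (\ref{ibp}) and (\ref{prof}) yield
\[
\E\,\frac\chi N\sum_iJ_i(x^1,x^2)J_i(x^3,x^4)\to0 .
\]
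The two factors are conditionally i.i.d. Their conditional mean is asymptotic to
\[
\big\langle\tau^2\phi'(x_i,f_i)-(f_i-g_i-\tau^2x_i)\,\phi(x_i,f_i)\big\rangle ,
\]
which is therefore $o(1)$ at a random site.

At a random site, $\theta_i$, $g_i$ and $\langle f_i^2\rangle$ are tight. Consider any joint subsequential limit of these, of $\chi,Q$, and of the law of $(x_i,f_i)$. By Stein's characterization, $f$ given $x$ is Gaussian with mean $g+\tau^2x$ and variance $\tau^2$.

The single-site conditional law of $\nu$ also passes to the limit, because $S_{ii}\to\bl$ and $\|x\|^2/N-Q\to0$. It shows that $x$ given $f$ has weights proportional to
\[
\exp\{\theta(x)+U'(Q)x^2+fx-\bl x^2/2\}.
\]
Bayes' rule now gives (\ref{tilt}), also when $\tau=0$. This proves (a).

\emph{Step 4: entropy.} Below, $C$ does not depend on $k$, and $k$ is large. We estimate the three terms in
\begin{equation}
k\,\E H(\nu)=H(\bx)-I(\bx;\theta,T)-I(\bx;O\,|\,\theta,T). \label{ent}
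\end{equation}

By (H3), $\bx$ is uniform given the empirical law of the $N$ tuples $(x_i^1,\dots,x_i^k)$. By purity, that law is within $o(1)$ of $N^{-1}\sum_i\nu_i^{\otimes k}$. Counting arrangements and using concavity of entropy, we obtain
\begin{equation}
H(\bx)\ge k\,\E\sum_iH(\nu_i)-o(N). \label{t1}
\end{equation}

Round $\theta$ to a grid of mesh $1/k$, obtaining $\hat\theta$. By (H1), $H(\hat\theta)\le CN\ln k$. Given $O$, rounding changes each log-probability of $(T,\bx)$ by at most $CN$. Also $I(O;\theta)\le CN$ and $H(T)=o(N)$. Therefore
\begin{equation}
I(\bx;\theta,T)\le H(T)+H(\hat\theta)+I(O;\theta)+I(\bx,T;\theta\,|\,O,\hat\theta)\le CN\ln k . \label{t2}
\end{equation}

For the last term, let $\bar x=k^{-1}\sum_jx^j$. Reveal in addition
\[
v=S\bar x+k^{-1/4}z,
\]
where $z$ is an independent standard Gaussian vector. The conditional density of $O$ becomes $\tilde q\propto q\,\e^{-\sqrt k\|v-S\bar x\|^2/2}$, and
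\[
I(\bx;O\,|\,\theta,T)\le\E\int\tilde q\ln\tilde q .
\]
Let the $n\le k+1$ columns of $V$ be an orthonormal basis of the span of $x^1,\dots,x^k,v$. Split this relative entropy into that of the frame $Y=O\T V$ and that of $O$ given $Y$.

Given $Y$, the matrix $O$ ranges over a copy of $SO(N-n)$, whose generators satisfy $\Omega V=0$. For these generators, (\ref{score}) gives
\[
\partial_\Omega\ln\tilde q=\partial_\Omega\ln q_0+(1-k)\big[(Sm-v)\cdot\Omega(m-\bar x)+\tr(S\Omega C_\nu)\big]+\sqrt k\,(v-S\bar x)\cdot\Omega S\bar x .
\]
We have
\[
\E\|m-\bar x\|^4\le CN^2/k^2,\qquad\E\|Sm-v\|^4\le CN^2/k,\qquad\E\|C_\nu\|_F^2=o(N^2).
\]
The expected squared gradient is thus at most $C\sqrt k\,N^2+o(N^2)$. By (\ref{lsi}), the conditional part of the relative entropy is at most $C\sqrt k\,N+o(N)$.

The density $\bar q$ of $Y$ with respect to the uniform law is invariant under rotations within each block. It therefore depends only on the Gram matrices $\Gamma_a=V\T\Pi_aV$. Two nearby frames differ by a rotation at comparable distance from the identity. So $\ln\bar q$ inherits from $\ln\tilde q$ a local Lipschitz constant $L$ with $\E L\le CkN$.

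Put $\delta=k^{-3}$ and $\Gamma_a^\delta=(1-\delta)\Gamma_a+\delta\rho_a\mathrm{Id}$. Under the uniform law, the Gram matrices have density proportional to $\prod_a\det\Gamma_a^{(N_a-n-1)/2}$ on the set $\sum_a\Gamma_a=\mathrm{Id}$. Hence the frames whose Gram matrices are within $\delta$ of $(\Gamma_a^\delta)$ in operator norm have measure at least
\[
\exp\Big\{\frac N2\sum_a\rho_a\ln\det(\Gamma_a^\delta/\rho_a)-o(N)\Big\}.
\]
Each such frame is within $C\sqrt{n\delta}$ of a block rotation of $Y$. This follows from the polar decomposition and the inequality $\|\sqrt\Gamma-\sqrt{\Gamma'}\|_F^2\le\tr|\Gamma-\Gamma'|$. Since $\bar q$ integrates to one,
\[
\ln\bar q(Y)\le-\frac N2\sum_a\rho_a\ln\det(\Gamma_a^\delta/\rho_a)+CL/k+o(N).
\]

Consider the $(k-1)$-dimensional span of the differences $x^j-x^{j'}$. On it, purity and (\ref{prof}) give $\|\Pi_au\|^2/\|u\|^2=r_a(\chi)/\chi+o(1)$. By interlacing, all but at most four eigenvalues of $\Gamma_a$ have this asymptotic value. All eigenvalues of $\Gamma_a^\delta/\rho_a$ lie in $[\delta,C]$. Concavity of the logarithm and (\ref{ids}) therefore give
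\[
\E\ln\bar q(Y)\le kN\,\E K(\chi)+CN\ln k+o(N).
\]

Insert these bounds, (\ref{t1}) and (\ref{t2}) into (\ref{ent}). Divide by $kN$, and let $N\to\infty$ and then $k\to\infty$. We obtain
\[
N^{-1}\E\,\KL(\nu\|\nu^\circ)\le\E K(\chi)+o(1).
\]
By (\ref{prof}), $X=K(\chi)-N^{-1}\KL(\nu\|\nu^\circ)+o(1)$, so $\E X\ge-o(1)$. On the other hand, $X$ is bounded, and $X\le o(1)$ by Lemma \ref{conc} and (\ref{ann}). This proves (b).
\end{proof}

\subsection{Identification of the stability condition}
A \emph{finite profile} consists of finitely many centered laws $\pi^{(l)}$ with full support on a common finite set $\cX$, together with their proportions. Assign labels $l_i$ to the sites in these proportions, in uniformly random order, and put $\pi=\prod_i\pi^{(l_i)}$. Denote the limiting quantities of $\pi$ by $\chi_0>0$, $I$, $\mmse$, $\Psi$ and $\Delta$.

For a block spectrum, the \emph{planted model} draws $(x^*,O)$ from the law proportional to
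\[
\pi(dx^*)\,\e^{-x^*\cdot Sx^*/2+NW(\|x^*\|^2/N)}\,dO .
\]
It also reveals $b=tx^*+\sqrt t\,z$, where $t\ge0$. The posterior of $x^*$ is the measure $\mu$ with
\[
U=W,\qquad\theta_i(x)=\ln\pi^{(l_i)}(x)+b_ix-tx^2/2 .
\]
The density of $O$ given $\theta$ is proportional to $Z_\theta$, so (H1)--(H3) hold. We may draw $T$ from $x^*$, which makes $x^*$ a sample from $\nu$. Put $F_N=N^{-1}\ln Z_\theta-t\chi_0/2$. At $t=0$ we have $Z_\theta=\Xi(\pi,S)$.

\begin{lemma}\label{plant}
In the planted model, the following hold.
\begin{enumerate}
\item[(a)] For $\eta>0$ and large $N$, $\Pr(|F_N-\E F_N|>\eta)\le\e^{-cN}$. At $t=0$, the constant $c$ depends only on $\eta$, the spectrum, a bound on $\cX$ and a lower bound on $\chi_0$. Up to $o(1)$, $\E F_N$ is locally Lipschitz in $(s_a)$ and $\sqrt t$.
\item[(b)] Let $e$ be the average variance of $\nu$, and let $\gamma=[t+R(e)-R(\chi_0)]_+$. Up to $o(1)$, the positive part can be dropped, and
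\begin{equation}
e=\mmse(\gamma),\qquad N^{-1}\KL(\nu^\circ\|\pi)=I(\gamma),\qquad F_N=K(\chi_0)-K(e)-I(\gamma). \label{crit}
\end{equation}
\item[(c)] At $t=0$, $\liminf\E F_N\ge\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given the labels, $x^*$ and $O\T x^*$, the matrix $O$ is uniform on a copy of $SO(N-1)$. The function $F_N$ is $C$-Lipschitz in $O$ and $CN^{-1/2}$-Lipschitz in $z$. It thus concentrates exponentially around its conditional mean.

Coupling two such conditional laws by a plane rotation on each side of $O$ shows that this mean is $CN^{-1/2}$-Lipschitz in $(x^*,O\T x^*)$, as long as $\|x^*\|^2\ge N\chi_0/2$. By symmetry, it depends only on the empirical law of $(l_i,x_i^*)$ and on the numbers $\|\Pi_ax^*\|^2/N$.

By (\ref{lap}), the law of $x^*$ has density $\e^{o(N)}$ with respect to $\pi$. Sanov's theorem and Pinsker's inequality show that the empirical law concentrates exponentially in total variation, at a rate independent of the profile. The numbers $\|\Pi_ax^*\|^2/N$ concentrate exponentially at $r_a(\chi_0)$. This proves the deviation bound. The same coupling gives the Lipschitz property, because $r_a(\chi_0)$ is positive and smooth in $(s_a)$.

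(b) The component of $Sx^*$ orthogonal to $x^*$ is uniformly oriented. By (\ref{ids}), its squared length is $N\tau_0^2+o(N)$, where $\tau_0^2=\bl-R(\chi_0)$. The parallel component is $(R(\chi_0)+o(1))x^*$.

Hence the empirical law of $(l_i,x_i^*,b_i+f_i(x^*))$ has a deterministic limit. In this limit $x\sim\pi^{(l)}$, and $b+f$ is conditionally Gaussian with mean $(t+\tau_0^2)x$ and variance $t+\tau_0^2$. The same limit holds after averaging $x^*$ under $\nu$.

Theorem \ref{state}(a) gives, in any subsequential limit, $b+f=(b+g)+\tau^2x+\tau z'$, with a standard Gaussian $z'$ independent of $(l,x,b+g)$. Dividing characteristic functions shows that $b+g$ is conditionally Gaussian with mean $\gamma x$ and variance
\[
\gamma=t+\tau_0^2-\tau^2=t+R(e)-R(\chi_0)\ge0 .
\]
Since $Q\to\chi_0$, (\ref{tilt}) is precisely the posterior of this scalar Gaussian channel. This gives the first two equations in (\ref{crit}).

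For the third, use
\[
\ln Z_T=\big\langle b\cdot x-\tfrac t2\|x\|^2-\tfrac12x\T Sx+NW(\|x\|^2/N)\big\rangle-\KL(\nu\|\nu^\circ)-\KL(\nu^\circ\|\pi).
\]
Evaluating at $x^*$ shows that the bracket is $N[t\chi_0/2+K(\chi_0)]+o(N)$. Now apply Theorem \ref{state}(b).

(c) For $\zeta\in[s_1,s_p]$, replace each $s_a$ by $\min(s_a,\zeta)$. We mark the resulting functions by $\zeta$ and denote $\partial_\zeta$ by a dot. Away from the points $s_a$,
\[
\dot W_\zeta(e)=\frac\kappa2\sum_{a:\,s_a>\zeta}\rho_a,\qquad\text{where }\kappa=\frac1{\zeta+\Lambda_\zeta(e)} .
\]
The variable $e=\sum_a\rho_a\kappa/(1-(\zeta-s_a)_+\kappa)$ is a convex increasing function of $\kappa$. Therefore $\dot W_\zeta$ is concave in $e$.

By (a), any subsequence has a further subsequence along which $\E F_N$ converges to a function $F(\zeta,t)$. This function is continuous for $t\ge0$ and locally Lipschitz for $t>0$. Put $u=t-R_\zeta(\chi_0)$ and $\tilde F(\zeta,u)=F(\zeta,t)-K_\zeta(\chi_0)$. By (a) and (b), $\tilde F$ equals
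\[
-W_\zeta(e)+(\gamma-u)e/2-I(\gamma)
\]
at some stationary point in $(e,\gamma)$.

For $t>0$, these points are the solutions of $u=\gamma-R_\zeta(\mmse(\gamma))$, and they lie in $t\le\gamma\le t+\bl$. By Sard's theorem, near almost every $(\zeta,u)$ they form finitely many smooth branches. Lipschitz functions have equal gradients almost everywhere on the set where they coincide. So at almost every $(\zeta,u)$ there is an $e$ with
\[
\partial_u\tilde F=-e/2,\qquad\partial_\zeta\tilde F=-\dot W_\zeta(e).
\]

Fix $e_*\in(0,\chi_0]$, put $\gamma_*=R(e_*)-R(\chi_0)$, and take $t_0>\gamma_*$. Follow the curve $u=t_0-R_\zeta(e_*)$. By concavity of $\dot W_\zeta$, the corresponding $t$ is nonincreasing and runs from $t_0$ to $t_0-\gamma_*>0$. For almost every $t_0$, concavity also gives, almost everywhere along the curve,
\[
\frac{d\tilde F}{d\zeta}=-\dot W_\zeta(e)+e\,\dot W_\zeta'(e_*)\ge-\dot W_\zeta(e_*)+e_*\dot W_\zeta'(e_*)=-\dot K_\zeta(e_*).
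\]
At $\zeta=s_1$ we have $K_\zeta=0$ and $F=-I(t_0)$. Integrating, we get
\[
F(s_p,t_0-\gamma_*)\ge K(\chi_0)-K(e_*)-I(t_0).
\]
Letting $t_0\downarrow\gamma_*$ gives $F(s_p,0)\ge\Psi(e_*)$. The case $e_*=0$ follows by continuity.
\end{proof}

\begin{theorem}\label{iff}
Let $\pi^N$ be product laws on $[-B,B]^N$.
\begin{enumerate}
\item[(a)] If $\Delta(\pi^N)\to0$, then $\liminf\bar\Theta(\pi^N)\ge0$.
\item[(b)] For a block spectrum, if $\liminf\bar\Theta(\pi^N)\ge0$, then $\Delta(\pi^N)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Passing to subsequences, assume that the empirical distribution of the centered marginals converges. The limit can be approximated arbitrarily well by finite profiles. To do so, round to a symmetric grid while preserving the mean, mix in a little of the uniform law on the grid, and group nearby laws. The functions $\Psi$ converge uniformly under these approximations.

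(a) If the limiting variance $\chi_0$ is zero, take $\nu=\pi^N$ in the definition of $\Theta$. Otherwise, fix $\delta>0$ and replace a fraction $\delta$ of the limiting profile by the Gaussian law of variance $\chi_0$. This moves the profile by at most $C\sqrt\delta$.

For bounded inputs, $I(\gamma)<\frac12\ln(1+\gamma\chi_0)$ whenever $\gamma>0$. Since the original profile has $\Psi\le0$, the new one has $\Psi(e)<0$ whenever $R(e)>R(\chi_0)$. We can therefore approximate it by a finite profile $\pi$, and the spectrum by a block spectrum, both within $\delta$, so that for some $\eta>0$
\[
\Psi(e)\ge-\eta\quad\Longrightarrow\quad R(e)-R(\chi_0)\le\delta .
\]
The fourth moments of $\pi$ can be kept bounded independently of $\delta$.

In the planted model with $t=0$, the density of $O$ given the labels is $\Xi\,\e^{o(N)}$. Hence $F_N\ge-\eta/2$ with probability tending to one. By (\ref{crit}), $F_N=\Psi(e)+o(1)$. So $\gamma\le\delta+o(1)$ and $N^{-1}\KL(\nu^\circ\|\pi)\le C\delta+o(1)$.

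Pinsker's inequality and the fourth moment bound now give $\dist(\nu^\circ,\pi)\le C\delta^{1/8}+o(1)$. Theorem \ref{state}(b) gives $\Theta(\nu^\circ,S)\ge-o(1)$. By Lemma \ref{conc}, for the original spectrum,
\[
\bar\Theta(\pi^N)\ge-C\delta^{1/8}-o(1),
\]
with $C$ independent of $\delta$. Let $\delta\downarrow0$.

(b) Suppose that $\Delta(\pi^N)\ge2\eta>0$ along a subsequence. Choose a finite profile $\pi$ within $\delta$ of the limit, supported in $[-3B,3B]$, with $\Delta\ge\eta$. Its variance is bounded below in terms of $\eta$, since $\Delta\le K(\chi_0)\le C\chi_0$.

By Lemma \ref{plant}(a) and (c), the event $\Xi\le\e^{\eta N/2}$ has planted probability at most $\e^{-cN}$, with $c$ independent of $\delta$. Equivalently,
\[
\E_{\rm Haar}\big[\Xi;\ \Xi\le\e^{\eta N/2}\big]\le\e^{-cN+o(N)} .
\]
By (\ref{ann}) and Markov's inequality, that event has Haar probability tending to one. A second use of Markov's inequality shows that $\Xi\le\e^{-cN/2}$ with Haar probability tending to one. Then (\ref{ann}) and Lemma \ref{conc} give
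\[
\bar\Theta(\pi^N)\le-c/2+C\delta+o(1).
\]
For small $\delta$, this is a contradiction.
\end{proof}

\subsection{Uniformity in the data}
\begin{proof}[Proof of Theorem \ref{main}]
(a) Define
\[
\omega(\varepsilon)=\varepsilon+\sup\ \limsup_{N\to\infty}\ \sup_{\Delta(\pi)\le\varepsilon}[-\bar\Theta(\pi)]_+ ,
\]
where the outer supremum is over admissible eigenvalue sequences with limit $\rho$. Theorem \ref{iff}(a) and a diagonal argument give $\omega(\varepsilon)\to0$. By (\ref{var}), $-\ln Z\le\cF(\pi)-N\Theta(\pi,S)$. Now apply Lemma \ref{conc}.

(b) Let $\mathrm{res}(h,E)$ denote the left side of (\ref{ec}). Choose a constant $L$ so that $\bl\le L$ and $\|Rm-Sm\|\le L\sqrt N$ always hold, also for nearby spectra. For $\kappa>0$, define
\[
\cG(P,S)=\frac{\ln Z}N+\min_{\|h\|\le L\sqrt N,\ 0\le E\le L}\Big\{\frac{\cF(\pi^{h,E})}N+\kappa\big[\mathrm{res}(h,E)+\Delta(\pi^{h,E})\big]\Big\}.
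\]
This is bounded and $C$-Lipschitz in $O$. It suffices to prove, for each fixed $\kappa$, that
\begin{equation}
\limsup_{N\to\infty}\E\sup_P\cG(P,S)\le0 . \label{goal}
\end{equation}
Indeed, concentration then gives $\sup_P\cG\le\varepsilon$ with probability at least $1-\e^{-cN}$. We have $\cF\ge0$ and $\ln Z\ge-C_0N$. Taking $\kappa=(C_0+1)/\varepsilon$, the minimizer has all the required properties.

We first discretize. Uniformly in $N$ and $P$, the function $\cG$ changes little when the spectrum is moved slightly. The same holds when every $P_i$ is moved slightly in $\mathsf W_2$, for the following reasons.

For $\ln Z$, couple the two priors coordinatewise. By Chernoff's bound, for any $\eta,L'>0$, sufficiently close priors satisfy $\Pr(\|x-x'\|>\eta\sqrt N)\le\e^{-L'N}$. The weight $\e^{-x\T Sx/2}$ lies in $[\e^{-C_0N},1]$, and its logarithm is $C\sqrt N$-Lipschitz. Taking $L'>C_0$ shows that $\ln Z$ changes by at most $C\eta N+1$.

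For the minimum, fix a large $h_0$. At sites with $|h_i|\le h_0$, the tilted law and its relative entropy are uniformly continuous in $P_i$. The remaining sites form a fraction at most $L^2/h_0^2$, and they contribute at most $CN/h_0$ to the relative entropy. Finally, $\Delta$ is uniformly continuous in $\dist$.

It is thus enough to prove (\ref{goal}) for a block spectrum and $P\in\mathcal Q^N$, where $\mathcal Q$ is a finite set of laws with full support on a finite grid $\cX$. Given $S$, select $P\in\mathcal Q^N$ at random with probability proportional to $\e^{\beta N\cG(P,S)}$. The entropy of this choice is at most $N\ln|\mathcal Q|$, so
\begin{equation}
\E\max_{P'}\cG(P',S)\le\E\,\cG(P,S)+\beta^{-1}\ln|\mathcal Q| . \label{mech}
\end{equation}
For fixed $\beta$, the array $\theta_i(x)=\ln P_i(x)$ satisfies (H1)--(H3), because $\cG$ is Lipschitz in $O$ and invariant under permutations of the sites.

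Apply Theorem \ref{state} with $U=0$. The middle expression in (\ref{var}) equals $-\ln Z_T$, so part (b) of that theorem gives $\cF(\nu^\circ)=-\ln Z+o(N)$. It also gives $\Theta(\nu^\circ,S)\ge-o(1)$. Lemma \ref{conc} and Theorem \ref{iff}(b) then imply $\Delta(\nu^\circ)=o(1)$.

By Theorem \ref{state}(a), the marginals of $\pi^{g,R}$ and $\nu^\circ$ are at average total variation distance $o(1)$. Hence $\mathrm{res}(g,R)=o(1)$, and the two laws have asymptotically equal $\cF/N$ and $\Delta$. Therefore $\E\,\cG(P,S)\le o(1)$. Letting $N\to\infty$ and then $\beta\to\infty$ in (\ref{mech}) proves (\ref{goal}).
\end{proof}

\section{Two examples}
\subsection{The AT condition is not sufficient}
Take the i.i.d.\ Gaussian ensemble with entries of variance $1/M$ and $M/N\to\alpha\in(0,1]$. Here $R(\chi)=(\sigma^2+\chi/\alpha)^{-1}$. Let each $P_i$ be uniform on $\{\pm1\}$, and let $y=0$.

The pair $(h,E)=(0,R(1))$ solves the EC equations exactly. It satisfies the AT condition strictly, since $|R'(1)|<\alpha$. Its free energy is
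\[
\cF=\frac{\alpha N}2\ln\Big(1+\frac1{\alpha\sigma^2}\Big).
\]
For each $x\in\{\pm1\}^N$ and $c<1$, the chi-square bound gives $\Pr(\|Ax\|^2\le cN)\le(c\,\e^{1-c})^{M/2}$. For small $c$, a union bound shows that $-\ln Z\ge cN/2\sigma^2$ with high probability.

For small $\sigma$, this solution therefore overestimates the log evidence by order $N$. Condition (\ref{stab}) rejects it, because $\Psi(0)\ge K(1)-\ln2>0$.

\subsection{The random discrete cosine transform}
In the experiments of \cite{KV}, random rows of the discrete cosine transform (DCT) perform like the row-orthogonal ensemble, which has the same spectrum. We show that Theorem \ref{main} nevertheless fails for this matrix.

Let $N=3N'$ and $\alpha\in[1/3,1)$. Choose $\lfloor\alpha N\rfloor$ random rows of the orthonormal DCT and scale them by $\alpha^{-1/2}$. The entries are proportional to $\cos(\pi k(2j+1)/2N)$, where $0\le k,j<N$.

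On the columns $j\equiv1\pmod3$, the rows $k$, $2N'-k$ and $2N'+k$ agree up to sign for $1\le k<N'$. These columns of $A$ therefore have rank
\[
r\le\big(1-(1-\alpha)^3+o(1)\big)N' .
\]
Let $P_j$ be uniform on $[-1,1]$ for these columns and a point mass at zero otherwise. Take $y=0$ and $\sigma\le1$.

The projection of the cube onto the $r$-dimensional row space is covered by $(3/\sigma)^r$ balls of radius $\sigma\sqrt{N'}$. By Anderson's inequality, the centered ball has probability at least $(\sigma/3)^r$. Thus
\[
-\ln Z\le r\ln(1/\sigma)+CN ,
\]
with $C$ independent of $\sigma$.

For any product law $\pi$, the Gaussian entropy bound gives $\KL(\pi\|P)\ge-\frac N6\ln\chi-CN$. Choosing $\Lambda=1/\chi$ in the definition of $W$ gives
\[
W(\chi)\ge\frac\alpha2\ln\Big(1+\frac\chi{\alpha\sigma^2}\Big)\ge\frac16\ln\frac\chi{\sigma^2}.
\]
Consequently, with high probability,
\[
\inf_\pi\cF(\pi)+\ln Z\ge\frac N3\big[(1-\alpha)^3-o(1)\big]\ln\frac1\sigma-CN .
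\]
For small fixed $\sigma$, this is positive and of order $N$, so part (b) fails. The example uses a prior with a structured support. It does not contradict the experiments of \cite{KV}, which use an i.i.d.\ prior.

\section{Summary}
For rotationally invariant matrices without outliers, bounded product priors and a Gaussian likelihood, the EC free energy becomes exact to leading order once it is restricted to the stable set defined by (\ref{stab}). This holds at every fixed noise level and uniformly in the data. Stable solutions determine the evidence, their convex hull approximately contains the posterior mean, and the convex envelope of the stable EC free energy is the Gibbs free energy.

The result has three limitations. The errors are $o(N)$, with no rate. Unbounded priors are not covered, so the Bernoulli--Gaussian prior of \cite{KV} is included only after truncation. Finally, stability of a given solution is a one-dimensional check, but we give no efficient method for finding the best stable solution.

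\begin{thebibliography}{99}
\bibitem{KV} Y. Kabashima and M. Vehkaper\"a, ``Signal recovery using expectation consistent approximation for linear observations,'' \emph{Proc. IEEE ISIT}, 2014.
\bibitem{PP} G. Parisi and M. Potters, ``Mean-field equations for spin models with orthogonal interaction matrices,'' \emph{J. Phys. A}, vol. 28, 1995.
\bibitem{OW} M. Opper and O. Winther, ``Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling,'' \emph{Phys. Rev. E}, vol. 64, 2001; ``Expectation consistent approximate inference,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.
\bibitem{Maillard} A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. M\'ezard and L. Zdeborov\'a, ``High-temperature expansions and message passing algorithms,'' arXiv:1906.08479.
\bibitem{VAMP} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol. 5, 2017; S. Rangan, P. Schniter and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
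\bibitem{FLS} Z. Fan, Y. Li and S. Sen, ``TAP equations for orthogonally invariant spin glasses at high temperature,'' arXiv:2202.09325.
\bibitem{LFSW} Y. Li, Z. Fan, S. Sen and Y. Wu, ``Random linear estimation with rotationally-invariant designs: asymptotics at high temperature,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{FMWW} Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, ``Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model,'' arXiv:2607.10102.
\bibitem{OAI} OpenAI, ``All-temperature pressure for orthogonally invariant Ising spin glasses,'' preprint, github.com/openai/math, 2026.
\bibitem{BBF} D. Belius, S. Briend and V. Fomichov, ``TAP variational formula for 2-spin models with general interaction matrix and marginality,'' arXiv:2610.13670.
\bibitem{YL} Z. Yu and J. Liu, ``Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures,'' arXiv:2506.20768.
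\bibitem{CFLM} M. Celentano, Z. Fan, L. Lin and S. Mei, ``Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models,'' arXiv:2311.08442.
\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag, ``The generalized TAP free energy,'' arXiv:1812.05066.
\bibitem{Subag} E. Subag, ``Free energy landscapes in spherical spin glasses,'' \emph{Duke Math. J.}, vol. 173, 2024.
\bibitem{Belius} D. Belius, ``High temperature TAP upper bound for the free energy of mean field spin glasses,'' arXiv:2204.00681.
\bibitem{Pin} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008; P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' \emph{Proc. SODA}, 2012.
\bibitem{MT} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' \emph{Proc. FOCS}, 2007.
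\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, ``Information-theoretic thresholds from the cavity method,'' \emph{Adv. Math.}, vol. 333, 2018.
\bibitem{Mourrat} J.-C. Mourrat, ``Hamilton--Jacobi equations for mean-field disordered systems,'' \emph{Ann. H. Lebesgue}, vol. 4, 2021.
\bibitem{GM} A. Guionnet and M. Ma\"ida, ``A Fourier view on the $R$-transform and related asymptotics of spherical integrals,'' \emph{J. Funct. Anal.}, vol. 222, 2005.
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge Univ. Press, 2019, ch. 5.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005; Y. Wu and S. Verd\'u, ``Functional properties of minimum mean-square error and mutual information,'' \emph{ibid.}, vol. 58, 2012.
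\end{thebibliography}
\end{document}
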